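# The Limits of Approximate String Matching in Prediction Suffix Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim & Walder (2018) let the nodes of a prediction suffix tree match the context with up to $\epsilon$ mismatches, and observed better accuracy on repeated motifs with substitution noise. We determine how large this gain can be, over all weights, update rules and depth rules, for a random binary motif of length $N$. The optimal test error follows an explicit Gaussian curve in both tree size and training length. Approximate matching has asymptotically no advantage over exact matching unless $\epsilon$ is at least of order $\sqrt{\log N}/\log\log N$. For $\epsilon$ of order $\log N$ the saving is polynomial, and the optimal exponent is a rate-distortion function divided by a channel capacity. We also show that the self-bounded algorithm with fixed parameters needs a superpolynomially long training sequence, although a polynomial length suffices for exact matching.

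## 1. Introduction

A prediction suffix tree (PST) predicts the next symbol of a sequence from the stored strings that match its end (Ron et al., 1996; Dekel et al., 2005). One corrupted symbol destroys every match that contains it. The approximate PST (aPST) of Kim & Walder (2018) therefore also consults the nodes within Hamming distance $\epsilon$ of the current suffixes.

Their loss bounds compare an aPST with another aPST of the same radius, so they do not measure the benefit of the radius itself. The evidence for that benefit is experimental, and the main synthetic experiment repeats a short motif and corrupts each symbol independently. How much can approximate matching gain on this task as the motif grows, if every other part of the algorithm is chosen as well as possible?

In this paper, we answer this question for a random motif of length $N$ and noise rate $\delta$. Let $H$ be the binary entropy, let $d_*=\log N/(1-H(\delta))$, and write $\epsilon=\theta d_*$. Define

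$$\alpha(\theta)=\frac{1-H(\theta)}{1-H(\delta)},\qquad 0\le\theta<\delta .$$

The optimal error falls from $1/2$ to $0$ at the thresholds in Table 1, and we obtain its limiting value throughout the transition.

| Resource | Threshold | Attained by |
|---|---|---|
| Number of nodes | $N^{\alpha(\theta)}$ | the aPST prediction function |
| Training length, storing only observed substrings | $N^{\alpha(\theta)}$ | a general function of the matches |
| Training length, also storing their $\epsilon$-neighbours | $N^{\alpha(2\theta)}$ | a general function; the aPST function if $\delta\ge1/4$ |

*Table 1.* Thresholds up to factors $N^{o(1)}$. The lower bounds hold for every function of the matches.

For example, take $\delta=1/4$ and $\theta=0.1$. Exact matching needs about $N^{5.30}$ training symbols, and an optimally trained aPST needs about $N^{1.47}$. Storing only observed substrings, a shortcut that Kim & Walder use to save computation, raises this to at least $N^{2.81}$. On the other hand, the advantage of any constant radius vanishes as $N$ grows.

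Section 2 sets up the model, and Section 3 proves the lower bound. Sections 4 and 5 give matching constructions for tree size and training length. Section 6 treats the self-bounded algorithm, and Section 7 discusses earlier work.

## 2. Background

Strings are over $\{-1,+1\}$ and are multiplied coordinatewise. We write $|z|$ for the number of entries $-1$ in $z$, so $|uv|$ is the Hamming distance between $u$ and $v$. Logarithms are to base 2, and $V(d,r)=\sum_{k\le r}\binom dk$.

**Predictors.** A tree is a finite suffix-closed set of strings, called nodes. A node of length $i$ *matches* a context if it is within distance $\epsilon$ of the last $i$ symbols. An *$\epsilon$-mismatch predictor* is a tree together with an arbitrary, possibly randomised, rule that maps the list of matching nodes and their distances to a symbol. It is an *aPST* if it predicts the sign of

$$h=\sum_{s\text{ matching}}\omega(i_s,k_s)\,g(s),\qquad \omega(i,k)=\rho^k\Big(\frac{\lambda^i\exp(-\lambda)}{i!}\Big)^{1/2}. \tag{1}$$

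Here $i_s$ and $k_s$ are the length and distance of $s$, and $g(s)$ is a real score. The parameters $\lambda>0$ and $\rho\in(0,1)$ are fixed, and a fair coin decides when $h=0$. This is the function of Kim & Walder with $\rho=\sqrt{1-\xi}$ and, as in their simulations, no side information.

For $0\le a\le\epsilon$, a tree is *$a$-grown* if every node is within distance $a$ of a substring of the training sequence. Both algorithms analysed by Kim & Walder produce $\epsilon$-grown trees. The shortcut in their Section 5.2 produces $0$-grown trees.

**Noisy motifs.** Fix $\delta\in(0,1/2)$. A *noise string* has independent entries equal to $-1$ with probability $\delta$, and $p$ denotes its law. The motif $(m_j)_{j\in\mathbb Z_N}$ is uniformly random. The training sequence is $y_t=m_t\zeta_t$ for $1\le t\le T$, where $\zeta$ is a noise string.

The predictor is frozen after training. It is tested at a uniformly random phase $J$, on the context $\dots,m_{J-2},m_{J-1}$ corrupted by fresh noise. We write $\mathrm{err}$ for the overall probability that its output differs from $m_J$. Freezing is needed in a bound that covers all update rules, because unrestricted updates could write the next answer of any other algorithm into the scores.

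Given a depth $d$, put

$$c_j=(m_{j-d},\dots,m_{j-1}),\qquad v_t=(y_{t-d},\dots,y_{t-1})=c_tz_t,\qquad u=c_Jz .$$

Here $d<t\le T$, the string $z_t$ is a window of $\zeta$, and $z$ is the test noise. Thus $u$ consists of the last $d$ test symbols. Congruences are modulo $N$.

**The limiting curve.** Let

$$L=\log N,\quad C=1-H(\delta),\quad d_*=L/C,\quad \kappa=\frac{1-\delta}{\delta},\quad \sigma=\sqrt{\delta(1-\delta)}\,\log\kappa .$$

Limits are taken as $N\to\infty$. Sizes, lengths and radii may depend on $N$. A radius $r$ is *admissible* if $r\le\theta_0d_*$ for some fixed $\theta_0<\delta$, which is the range where the exponent $\alpha$ exceeds 1. With $\Phi$ the standard normal distribution function, define

$$D(n,r)=\max\{d:nV(d,r)\ge2^d\},\qquad \Psi(b)=\tfrac12\Phi(-Cb/\sigma),$$

$$\mathcal E(n,r)=\Psi\Big(\frac{D(n,r)-d_*}{\sqrt{d_*}}\Big).$$

By passing to subsequences, we may assume in each proof that the argument of $\Psi$ tends to some $b_\infty\in[-\infty,\infty]$. It then suffices to prove a lower bound $\Psi(b)-o(1)$ for every real $b>b_\infty$, or an upper bound $\Psi(b)+o(1)$ for every real $b<b_\infty$.

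We use two facts about the depth $d_b=\lceil d_*+b\sqrt{d_*}\rceil$. First, put

$$\imath(z)=d+\log p(z)=Cd-(|z|-\delta d)\log\kappa .$$

At $d=d_b$, the central limit theorem gives

$$\tfrac12\Pr[\imath(z)\le L+o(\sqrt L)]\to\Psi(b). \tag{2}$$

Second, for admissible $r$,

$$nV(d_b,r)2^{-d_b}\ \begin{cases}\le2^{-\Omega(\sqrt L)}&\text{if }b>b_\infty,\\ \ge2^{\Omega(\sqrt L)}&\text{if }b<b_\infty.\end{cases} \tag{3}$$

Indeed, $V(d,r)2^{-d}$ is non-increasing in $d$. For $d=d_*+O(\sqrt{d_*})$, one step multiplies it by at most $\frac{d+1}{2(d+1-r)}\le\frac1{2(1-\delta)}<1$. Comparing $d_b$ with $d_{b'}$ for some $b'$ strictly between $b$ and $b_\infty$ gives Eq. 3.

## 3. Lower Bound for Approximate Matching

Our first theorem allows the predictor to be designed with full knowledge of the motif and the training sequence.

**Theorem 1** (lower bound). *Every $\epsilon$-mismatch predictor satisfies the following.*

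*(a) If it has at most $S$ nodes and $\epsilon$ is admissible, then $\mathrm{err}\ge\mathcal E(S,\epsilon)-o(1)$.*

*(b) If it is $a$-grown and $a+\epsilon$ is admissible, then $\mathrm{err}\ge\mathcal E(T,a+\epsilon)-o(1)$.*

*Proof.* Fix $d<N/2$, and condition on the motif and the trained predictor. Let $A$ be the set of strings within distance $\epsilon$ of a node of length $d$. Suppose $u\notin A$. By suffix closure, no node of length $d$ or more matches. The law of the output is therefore determined by $u$.

Let $\beta=\Pr[\imath(z)\le L-L^{1/3}]$. By Lemma 3 below, the law of $(u,m_J)$ dominates a measure $Q$ whose expected $\ell_1$ distance from the constant $\beta2^{-d-1}$ is $o(1)$. Under that constant measure, each $u\notin A$ contributes error $\beta2^{-d-1}$ whatever the output. Hence

$$\mathrm{err}\ge\frac\beta2\big(1-2^{-d}\,\mathbb E|A|\big)-o(1). \tag{4}$$

We have $|A|\le SV(d,\epsilon)$ in case (a), and $|A|\le TV(d,a+\epsilon)$ in case (b). Take $d=d_b$ with $b>b_\infty$ and apply Eqs. 2 and 3. □

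The windows of the motif overlap, so they are not independent. The following lemmas show that their pairwise differences are random enough for the argument above.

**Lemma 2.** *If $d<N/2$ and $j\not\equiv k$, then $(c_jc_k,\,m_jm_k)$ is uniform on $\{-1,+1\}^{d+1}$. In particular, given $J$, the strings $uc_j$ and $uv_t$ are each uniform whenever $j,t\not\equiv J$.*

**Lemma 3.** *Let $d<N/2$ and $\beta=\Pr[\imath(z)\le L-L^{1/3}]$. The law of $(u,m_J)$ given the motif dominates a measure $Q$ with $\mathbb E\|Q-\beta2^{-d-1}\|_1\le2^{(1-L^{1/3})/2}$.*

Both are proved in Appendix A. We can now read off the exponent.

**Corollary 3.1.** *Let $r/d_*\to\theta<\delta$ and $n=N^{\nu+o(1)}$. Then $\mathcal E(n,r)\to1/2$ if $\nu<\alpha(\theta)$, and $\mathcal E(n,r)\to0$ if $\nu>\alpha(\theta)$.*

*Proof.* For each fixed $b$, we have $\log(nV(d_b,r)2^{-d_b})=(\nu-\alpha(\theta)+o(1))L$. So $b_\infty=-\infty$ in the first case and $b_\infty=+\infty$ in the second. □

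## 4. Size-Optimal aPST

The size bound is attained by an ordinary aPST. The construction surrounds each motif window with nodes whose neighbourhoods cover its likely corruptions.

**Theorem 4** (optimal size). *For admissible $\epsilon$, the least error of an aPST with at most $S$ nodes, chosen with knowledge of the motif, is $\mathcal E(S,\epsilon)+o(1)$.*

*Proof.* Only the upper bound remains. Take $d=d_b$ with $b<b_\infty$, and let

$$Z=\{z:\imath(z)>L+L^{1/3}\}.$$

Since $p$ sums to one,

$$N|Z|2^{-d}\le2^{-L^{1/3}}. \tag{5}$$

The set $Z$ is a Hamming ball of radius $\delta d+O(\sqrt d)$. By Lemma 5 below, it is covered by the $\epsilon$-balls around a set $F$ with $|F|\le(d+1)^3|Z|/V(d,\epsilon)$.

Start with all scores zero. For each phase $j$ and each $f\in F$, insert $c_jf$ and its suffixes, and add $m_j$ to $g(c_jf)$. The number of nodes is at most $(d+1)N|F|=o(2^d/V(d,\epsilon))$, which is less than $S$ by Eq. 3.

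By Lemma 2, the probability that some $c_jf$ with $j\ne J$ matches is at most $N|F|V(d,\epsilon)2^{-d}=o(1)$. Otherwise $m_Jh\ge0$, with strict inequality when $z\in Z$. Thus $\mathrm{err}\le\frac12\Pr[z\notin Z]+o(1)=\Psi(b)+o(1)$. □

Covering estimates of the following kind are known (Vereshchagin & Vitányi, 2010). Appendix B contains a short proof.

**Lemma 5.** *For integers $\epsilon\le w\le d/2$, a ball of radius $w$ in $\{-1,+1\}^d$ can be covered by at most $(d+1)^3V(d,w)/V(d,\epsilon)$ balls of radius $\epsilon$.*

## 5. Sample-Optimal aPST

We now require the tree to be $a$-grown. Throughout this section $r=a+\epsilon$ is admissible.

### 5.1. Small radii

Algorithm 1 applies the score update of Kim & Walder with unit step size at a single depth. It knows neither $N$ nor $\delta$.

> **Algorithm 1** Voting aPST.
>
> 1. **Input:** $y_1,\dots,y_T$ and radii $a\le\epsilon$. All scores start at zero.
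> 2. Let $d$ be the least integer with $TV(d,r)\le2^d/\log T$.
> 3. **for** $t=d+1,\dots,T$ and each $s$ with $|sv_t|\le a$ **do**
> 4. &emsp;Insert $s$ and its suffixes, and add $y_t\,\omega(d,|sv_t|)$ to $g(s)$.

**Theorem 6** (voting aPST). *Let $2N\le T\le N^{O(1)}$ and $C_0=\log(3\kappa^3/\rho)$.*

*(a) If $r=o(\sqrt L)$, then Algorithm 1 has $\mathrm{err}=\mathcal E(T,r)+o(1)$.*

*(b) If $r/d_*\to\theta$ and $T=N^{\nu+o(1)}$ with $\nu>\alpha(\theta)+C_0\theta/C^2$, then it has $\mathrm{err}\to0$.*

*Proof.* The chosen depth satisfies $d=\Theta(L)$, $d>D(T,r)$ and $TV(d,r)2^{-d}\ge1/(2\log T)$. Let $f_k(e)=\rho^{|e|}\mathbf 1[|e|\le k]$ and $K(e)=\sum_sf_a(s)f_\epsilon(se)$. Then $K$ is nonnegative, vanishes for $|e|>r$, and

$$h=\omega(d,0)^2\sum_ty_tK(uv_t).$$

By Lemma 2, all terms with $t\not\equiv J$ vanish with probability at least $1-1/\log T$. In that case $m_Jh$ has the sign of

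$$Y=\sum_{t\equiv J}\zeta_tK(zz_t).$$

Given $J$ and $z$, this is a sum of $n\ge T/(4N)$ independent, identically distributed terms. The signs $\zeta_t$ are independent of the weights and biased towards $+1$. Comparison with fair signs shows that $\Pr[Y<0\mid J,z]+\frac12\Pr[Y=0\mid J,z]\le\frac12$.

For $|e|\le r$ we have $\kappa^{-r}\le p(ze)/p(z)\le\kappa^r$. Each term therefore has mean at least $(1-2\delta)\kappa^{-r}p(z)\|K\|_1$ and second moment at most $\kappa^rp(z)\|K\|_2^2$. Chebyshev's inequality and Lemma 7 below give

$$\Pr[Y\le0\mid J,z]\le\frac{2^{C_0r}}{(1-2\delta)^2\,n\,p(z)V(d,r)}\le\frac{8\log T}{(1-2\delta)^2}\,2^{L+C_0r-\imath(z)} .$$

Combining the two estimates,

$$\mathrm{err}\le\tfrac12\Pr[\imath(z)\le L+C_0r+L^{1/3}]+o(1)=\tfrac12\Phi\Big(\frac{L+C_0r+L^{1/3}-Cd}{\sigma\sqrt d}\Big)+o(1).$$

The argument of $\Phi$ decreases in $d$. For (a), we have $d\ge d_b$ eventually for every $b<b_\infty$, so the error is at most $\Psi(b)+o(1)$. Theorem 1 gives the reverse bound.

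For (b), let $d'=\lceil(1+C_0\theta/C+\eta)d_*\rceil$ with a small constant $\eta>0$. Then

$$\log\big(TV(d',r)2^{-d'}\big)\ge\big(\nu C+H(\theta)-1-C_0\theta/C-\eta-o(1)\big)d_*>0 .$$

Hence $d>d'$, and the argument of $\Phi$ tends to $-\infty$. □

**Lemma 7.** *The function $K$ satisfies $\|K\|_2^2/\|K\|_1^2\le(3/\rho)^r/V(d,r)$, with norms taken under counting measure.*

The proof is in Appendix C. Part (a) locates the radius at which approximate matching begins to help.

**Corollary 7.1.** *Let $\epsilon=o(\sqrt L)$ and $2N\le T\le N^{O(1)}$. The least error of an $a$-grown $\epsilon$-mismatch predictor is*

$$\Psi\left(\frac{\log T-d_*+\frac12(a+\epsilon)\log d_*}{\sqrt{d_*}}\right)+o(1).$$

*In particular, if $\epsilon=o(\sqrt L/\log L)$, no such predictor improves by more than $o(1)$ on Algorithm 1 with exact matching.*

*Proof.* For $1\le r=o(\sqrt L)$, we have $\log V(d_b,r)=r\log(d_*/r)+O(r)=\frac r2\log d_*+o(\sqrt L)$. The last expression is also valid for $r=0$. Substitute it into the definition of $D$ and use Theorems 1 and 6. □

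When $\epsilon$ has order $\sqrt L/\log L$, the curve shifts by a positive constant. The scale in the corollary is therefore sharp.

### 5.2. Large radii

As $\theta\to0$, the available gain $\alpha(0)-\alpha(\theta)$ has order $\theta\log(1/\theta)$, and voting loses only $O(\theta)$ of it. We now remove this loss.

The next two constructions use $\delta$ and the motif. They operate at $T\ge N^{1+\Omega(1)}$, where a learner that knows $N$ recovers the motif with probability $1-o(1)$ by a majority vote in each phase.

**Theorem 8** (optimal training length). *For every admissible $r=a+\epsilon$, the least error of an $a$-grown $\epsilon$-mismatch predictor is $\mathcal E(T,r)+o(1)$.*

*Proof.* Take $d=d_b$ with $b<b_\infty$. Store all strings within distance $a$ of some $v_t$, together with their suffixes.

If $|e|=r$, then $|ze|$ is a sum of $d$ independent bits with variance $\delta(1-\delta)d$ and mean

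$$\mu=\delta d+(1-2\delta)r\in[\delta d,\ 2\delta(1-\delta)d]. \tag{6}$$

Apply Lemma 9 below with $w=\lceil\delta d+B\sqrt d\rceil$, where the constant $B$ satisfies $B\log\kappa>Cb$. The probability $\beta_w$ is bounded away from zero by Eq. 6 and the central limit theorem. Stirling's formula gives $N\binom dw2^{-d}\to\infty$, and Eq. 3 gives $T\binom dr2^{-d}\to\infty$.

So with probability $1-o(1)$, some $v_t$ is at distance $r$ from $u$, and hence some node of length $d$ matches. All suffixes of that node also match, and their successive distances reveal $u$.

Output $m_j$ if $u$ is revealed and $j$ is the unique phase with $uc_j\in Z$. Otherwise toss a coin. By Lemma 2 and Eq. 5, a wrong phase qualifies with probability $o(1)$. Thus $\mathrm{err}\le\Psi(b)+o(1)$, and Theorem 1 gives the reverse bound. □

Call two indices $j,k$ *far* if the cyclic intervals $[j-d,j]$ and $[k-d,k]$ of $\mathbb Z_N$ are disjoint. The following lemma is proved in Appendix D.

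**Lemma 9.** *Let $d=O(L)$, $T\ge N$ and $w\le d/2$. Let $e$ be uniform subject to $|e|=r$, and put $\beta_w=\Pr[w\le|ze|\le d-w]$. The probability that no $t$ far from $J$ has $|uv_t|=r$ is at most*

$$O(\beta_w^{-2})\left(\frac{2^d}{T\binom dr}+\frac{2^d}{N\binom dw}+\frac dT\right).$$

The rule in Theorem 8 decodes the phase, which a weighted sum cannot do directly. Nevertheless, when the noise rate is at least $1/4$, the tree and prediction function of Kim & Walder attain the optimal exponent. Only the scores need to change.

**Theorem 10** (optimal exponent for aPST). *Let $1/4\le\delta<1/2$ and $\epsilon/d_*\to\theta\in(0,\delta/2)$. If $T\ge N^\nu$ with $\nu>\alpha(2\theta)$, then some $\epsilon$-grown aPST has $\mathrm{err}\to0$.*

Appendix E gives the proof, whose idea is as follows. Near the threshold, the training windows within distance $2\epsilon$ of $u$ all come from wrong phases, so we ignore the symbols that follow them. We move each window $\epsilon$ steps towards every motif window at a suitable distance, and give the resulting nodes the label of that motif window. Exponentially many wrong phases may then vote on $u$. For $\delta\ge1/4$, the squared weight of each vote is controlled by the likelihood of its phase, and the random signs cancel.

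## 6. Self-Bounded aPST

The self-bounded algorithm (Kim & Walder, 2018, Algorithm 2) falls well short of these limits when its parameters are fixed. We first recall its rule.

The depth starts at $\lceil\lambda+\epsilon\rceil$, the scores start at zero, and $P_0=0$. Nothing changes on a round with hinge loss $\ell_t=\max\{0,1-y_th_t\}\le1/2$, and we put $\tau_t=0$ there. On other rounds, let

$$\tau_t=\frac{\ell_t}{2+\gamma},\qquad \eta_t=\frac{(P_{t-1}^2+\tau_t\ell_t)^{1/2}-P_{t-1}}{2\tau_t}.$$

The depth $d$ is increased until $\bar\Gamma(\mathrm e\lambda/d)^d\le\eta_t^2$, where $\bar\Gamma\le1$ is a constant. The algorithm then sets $P_t=P_{t-1}+2\tau_t(\bar\Gamma(\mathrm e\lambda/d)^d)^{1/2}$ and adds $y_t\tau_t\varphi_t$ to $g$. Here $\varphi_t$ is the vector of weights $\omega$ of the matching strings up to the current depth. The constant $\gamma>0$ satisfies $\|\varphi_t\|^2\le\gamma$ by their Corollary 3.1.

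**Theorem 11** (self-bounded aPST). *Fix $\lambda$, $\rho$, $\epsilon$ and $\eta\in(0,1)$. If $T\le N^{(1-\eta)(\log\log N)/C}$, the tree produced by the self-bounded algorithm has $\mathrm{err}\ge1/2-o(1)$.*

*Proof.* On an updating round $y_th_t=1-\ell_t$, so

$$\|g_{t+1}\|^2-\|g_t\|^2\le2\tau_t(1-\ell_t)+\tau_t^2\gamma\le2\tau_t-\tau_t\ell_t\le1-\tfrac12\tau_t\ell_t .$$

The last step uses $\ell(2-\ell/2)\le2$. Summing gives $\sum_t\tau_t\ell_t\le2T$.

The depth rule ensures $P_t^2\le P_{t-1}^2+\tau_t\ell_t$, so $P_{t-1}^2+\tau_t\ell_t\le2T$. It follows that $\eta_t\ge\ell_t/(4\sqrt{2T})$, and hence $\eta_t^2\ge1/(128T)$.

Let $k=\lfloor(1-\eta/2)d_*\rfloor$. Then

$$k\log\frac{k}{\mathrm e\lambda}=(1-\eta/2-o(1))\,d_*\log L>\log(128T),$$

so the depth never exceeds $k$. Apply Eq. 4 with $d=k+1$. The set $A$ is empty, and $\beta\to1$ by the law of large numbers. □

In contrast, Algorithm 1 with exact matching has vanishing error at $T=N^\nu$ for every $\nu>1/C$.

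## 7. Related Work

Dekel et al. (2005), Karampatziakis & Kozen (2009) and Kim & Walder (2018) prove relative loss or mistake bounds for self-bounded trees. Ziv & Merhav (2007) study exact context trees of growing size on individual sequences. Jacquet et al. (2002) analyse voting over exact matches for mixing sources, and Algorithm 1 is an approximate-matching relative of their predictor.

Two earlier lower bounds are closest to ours. Ziv (2002) bounds the error of predictors that use suffixes observed in a limited training sequence, and we borrow the idea that the longest match limits the usable context. Sharan et al. (2018) determine up to constant factors the window length needed to predict hidden Markov models. Their lower bound also uses a randomly labelled noisy cycle. They give a polynomial training length, with an unspecified constant in the exponent, for empirical Markov predictors at fixed accuracy. For noisy motifs we obtain the exact exponent and error curve, unconditionally and as functions of the mismatch radius. Our bounds concern suffix trees only. Other kinds of predictors are studied by Han et al. (2024) for hidden Markov models and by Kosoy (2026) for repetitive sequences.

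Several of our tools come from information theory. Rate-distortion functions are known to govern approximate match lengths (Łuczak & Szpankowski, 1997; Dembo & Kontoyiannis, 2002). Lemma 3 adapts the soft covering argument (Han & Verdú, 1993; Hayashi, 2006) to overlapping windows. The constant $\sigma^2$ is the dispersion of the binary symmetric channel (Polyanskiy et al., 2010), and the construction in Theorem 4 resembles superposition coding (Cover, 1972).

## 8. Conclusion

We have determined the optimal error of approximate-matching suffix trees on long noisy motifs, for a given size and for a given training length. The benefit of approximate matching begins at radius of order $\sqrt{\log N}/\log\log N$ and becomes polynomial at radius of order $\log N$. Storing only observed substrings halves the effective radius, and the self-bounded depth rule with fixed parameters has a superpolynomial cost.

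For the specific sum in Eq. 1 at logarithmic radius, we obtained the exact training exponent only when $a=\epsilon$ and $\delta\ge1/4$. In the other cases Theorems 1 and 6 leave a gap of $O(\theta)$. Closing it would show whether a nonlinear function of the matches can save a polynomial amount of data.

# Appendix

## A. Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Draw the edges $j-i\to k-i$ on $\mathbb Z_N$ for $0\le i\le d$. Each vertex has at most one incoming and one outgoing edge, so every cycle of the underlying multigraph is directed. Such a cycle would be a coset of the nontrivial subgroup generated by $k-j$, contained in $[j-d,j]$. This is impossible for $d<N/2$. The graph is therefore a forest, and the products of independent uniform vertex signs along the edges of a forest are independent and uniform. The last assertion follows because the noise is independent of the motif. □

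*Proof of Lemma 3.* Let $q(z)=p(z)\mathbf 1[\imath(z)\le L-L^{1/3}]$ and

$$Q(u,y)=\frac1N\sum_jq(uc_j)\mathbf 1[m_j=y].$$

This measure has mass $\beta$ and is dominated by the law of $(u,m_J)$ given the motif.

Expand $\|Q\|_2^2$ over pairs $j,k$. By Lemma 2, each pair $j\ne k$ contributes $N^{-2}\beta^22^{-d-1}$ in expectation. The diagonal contributes $\|q\|_2^2/N\le2^{-d-L^{1/3}}$. Hence

$$\mathbb E\|Q-\beta2^{-d-1}\|_2^2=\mathbb E\|Q\|_2^2-\beta^22^{-d-1}\le2^{-d-L^{1/3}} .$$

The Cauchy–Schwarz inequality over the $2^{d+1}$ points completes the proof. □

## B. Proof of Lemma 5

*Proof.* One ball covers all $z$ with $|z|\le\epsilon$. Fix $k$ with $\epsilon<k\le w$.

Take a string $f$ with $|f|=l$ and flip $\epsilon$ random coordinates. The number of flipped entries $-1$ is hypergeometric. Its mode is $i(l)=\lfloor(l+1)(\epsilon+1)/(d+2)\rfloor$, which has probability at least $1/(d+1)$. At the mode, the resulting string has $l+\epsilon-2i(l)$ entries $-1$. As $l$ runs from $0$ to $d$, this number moves from $\epsilon$ to $d-\epsilon$ in steps of $\pm1$, so it equals $k$ for some $l$.

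Some $\epsilon$-ball therefore contains at least $\binom d\epsilon/(d+1)\ge V(d,\epsilon)/(d+1)^2$ points of the sphere $|z|=k$. Let $q$ be the fraction of the sphere that it covers. Take $\lceil d/q\rceil\le(d+1)/q$ copies of the ball under independent random permutations of the coordinates. They miss a given point of the sphere with probability at most $\exp(-d)<2^{-d}$, so some choice covers the whole sphere. Summing over $k$ gives the claim. □

## C. Proof of Lemma 7

*Proof.* Bonami's lemma states that a multilinear polynomial $G$ of degree at most $k$ in independent uniform signs satisfies $\mathbb EG^4\le9^k(\mathbb EG^2)^2$ (O'Donnell, 2014, Chapter 9).

The Fourier transform $\hat f_k(\chi)=\sum_ef_k(e)\prod_{i:e_i=-1}\chi_i$ is such a polynomial. By Parseval's identity and the Cauchy–Schwarz inequality,

$$\|K\|_2^2=\mathbb E[\hat f_a^2\hat f_\epsilon^2]\le3^r\|f_a\|_2^2\|f_\epsilon\|_2^2\le3^r\|f_a\|_1\|f_\epsilon\|_1=3^r\|K\|_1 .$$

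Finally, $\|K\|_1\ge\rho^rV(d,a)V(d,\epsilon)\ge\rho^rV(d,r)$. □

## D. Proof of Lemma 9

*Proof.* Fix $J$ and consider only positions $t$ far from $J$. For large $N$ there are at least $T/2$ of them. The string $u$ is uniform and independent of all their motif and noise windows. Put

$$X_t=\mathbf 1\big[\,|uv_t|=r,\ w\le|uc_t|\le d-w\,\big],\qquad \pi=\binom dr2^{-d}.$$

Then

$$\mathbb E[X_t\mid uc_t=x]=\binom dr\Pr[ze=x]\,\mathbf 1[w\le|x|\le d-w].$$

Averaging over $x$ gives $\mathbb EX_t=\pi\beta_w$. The law of $ze$ is invariant under permutations, so the conditional expectation is at most $\binom dr/\binom dw$.

Consider $t\ne t'$. If $t\equiv t'$, the noise windows are disjoint and $uc_t=uc_{t'}$. Conditioning on this string gives $\mathbb EX_tX_{t'}\le\pi^22^d/\binom dw$.

If $t\not\equiv t'$, then by Lemma 2 the strings $uc_t$ and $uc_{t'}$ are independent and uniform, and they are independent of the training noise. Hence $\mathbb EX_tX_{t'}\le\pi^2$, and the covariance is zero when $|t-t'|\ge d$. Therefore

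$$\operatorname{Var}\Big(\sum_tX_t\Big)\le T\pi+\frac{T^2}{N}\cdot\frac{\pi^22^d}{\binom dw}+2dT\pi^2 .$$

The mean is at least $T\pi\beta_w/2$, so Chebyshev's inequality gives the claim. □

## E. Proof of Theorem 10

*Proof.* Set $r=2\epsilon$, $d=\lceil d_*+d_*^{3/4}\rceil$ and $\Lambda=d^{2/3}$, and define $\mu$ by Eq. 6. By discarding training symbols, we may assume

$$T=\Big\lceil d\,2^d\Big/\binom dr\Big\rceil=N^{\alpha(2\theta)+o(1)}.$$

**Construction.** Suppose $j$ is far from $t$ and $\big||v_tc_j|-\mu\big|\le\Lambda$. Let $F_{tj}$ consist of all strings obtained from $v_t$ by flipping exactly $\epsilon$ of the positions where it differs from $c_j$. For all other pairs, let $F_{tj}$ be empty.

Store these strings and their suffixes, with scores $g(s)=\sum_{t,j}m_j\mathbf 1[s\in F_{tj}]$. The tree is $\epsilon$-grown, and

$$h=\omega(d,\epsilon)\sum_{t,j}m_j\phi_{tj},\qquad \phi_{tj}=\sum_{s\in F_{tj},\ |su|\le\epsilon}\rho^{|su|-\epsilon}\ge0 .$$

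Note that $\phi_{tj}=0$ unless $|uv_t|\le r$.

Let $x_0=\lfloor(1-\delta)r\rfloor$ and $R=\binom{x_0}\epsilon$. Since $x_0-\epsilon=\Omega(d)$, the coefficient $\binom x\epsilon$ is within a factor $2^{O(\Lambda)}$ of $R$ whenever $|x-x_0|=O(\Lambda)$. For $\epsilon\le x\le x_0$,

$$\binom{x-1}\epsilon\Big/\binom x\epsilon=1-\frac\epsilon x\le\frac{1-2\delta}{2(1-\delta)}\le\frac1\kappa .$$

The last inequality is our only use of $\delta\ge1/4$. It follows that

$$\binom x\epsilon\le2^{O(\Lambda)}R\,\kappa^{x-x_0}\qquad\text{for }0\le x\le x_0+O(\Lambda). \tag{7}$$

**The correct phase.** Apply Lemma 9 with $w=\lfloor\mu-\Lambda\rfloor$. The ratio $\mu/d$ tends to a limit in $(\delta,1/2)$, so $\beta_w\to1$ and $N\binom dw2^{-d}=2^{\Omega(d)}$. With probability $1-o(1)$, some $t$ far from $J$ therefore has $|uv_t|=r$. Choose the first such $t$.

Given $J$, the window $c_J$ is uniform and independent of $z$ and of the far training windows. Hence $z$ is independent of $u$ and those windows jointly. Among the $r$ positions where $u$ and $v_t$ differ, the number $x$ at which $u$ agrees with $c_J$ is thus binomial with parameters $r$ and $1-\delta$. Likewise, $|v_tc_J|$ is a sum of independent bits with mean $\mu$.

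With probability $1-o(1)$, both quantities are within $\Lambda$ of their means. Flipping any $\epsilon$ of those $x$ positions in $v_t$ then gives a member of $F_{tJ}$ at distance $\epsilon$ from $u$. So

$$\sum_t\phi_{tJ}\ge2^{-O(\Lambda)}R. \tag{8}$$

**Three likely events.** Let $M=\{t\not\equiv J:|uv_t|\le r\}$ and $W_j=\kappa^{\delta d-|uc_j|}=2^{dH(\delta)}p(uc_j)$. Each of the following has probability $1-o(1)$.

(i) *No $t\equiv J$ has $|uv_t|\le r$.* We may condition on a value of $z$ with $\big||z|-\delta d\big|\le\Lambda$. For $t\equiv J$ and $k\le r$, let $e$ be uniform subject to $|e|=k$. By permutation invariance,

$$\Pr[\,|zz_t|=k\,]=\binom dk\Pr[\,|z_te|=|z|\,]\Big/\binom d{|z|}.$$

If $k\ge r/2$, the probability on the right is $2^{-\Omega(d)}$ by Hoeffding's inequality. If $k<r/2$, then $\binom dk\le2^{-\Omega(d)}\binom dr$. The expected number of such $t$ is thus at most

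$$\frac{2T}N\binom dr2^{-dH(\delta)-\Omega(d)}=2^{Cd-L-\Omega(d)}=o(1).$$

(ii) *We have $|M|\le d^2$, and each $t\in M$ has $|uv_t|\ge r-\log^2d$.* The strings $uv_t$ are uniform by Lemma 2, and $\binom d{k-1}\le\binom dk/\kappa$ for $k\le r$. Hence $\mathbb E|M|=O(d)$, and the expected number of $t\in M$ violating the second condition is $O(d\kappa^{-\log^2d})$.

(iii) *Every $j\ne J$ has $W_j\le1$.* Lemma 2 gives $\mathbb EW_j=2^{-Cd}$, and $N2^{-Cd}\le2^{-Cd_*^{3/4}}$. Markov's inequality and a union bound apply.

For $j\ne J$, define $\tilde\phi_{tj}=\phi_{tj}$ if $t\in M$, $|uv_t|\ge r-\log^2d$ and $W_j\le1$. Otherwise put $\tilde\phi_{tj}=0$. On the three events, $\tilde\phi_{tj}=\phi_{tj}$ for all $t$ and all $j\ne J$.

**One wrong phase.** Suppose $\tilde\phi_{tj}\ne0$. Let $E$ be the set where $u$ and $v_t$ differ. It has $r-l$ elements, with $0\le l\le\log^2d$. Let $x$ count the positions of $E$ where $u$ agrees with $c_j$. Then $|uc_j|=|v_tc_j|+r-l-2x$, so

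$$x-x_0=\tfrac12(\delta d-|uc_j|)+O(\Lambda)\le O(\Lambda).$$

A member of $F_{tj}$ that flips $i$ positions outside $E$ is at distance $\epsilon-l+2i$ from $u$. It can match only if $i\le l$, and its term in $\phi_{tj}$ is at most $\rho^{-l}$. Vandermonde's identity and Eq. 7 give

$$\tilde\phi_{tj}\le\rho^{-l}\sum_{i\le l}d^i\binom x{\epsilon-i}\le\Big(\frac d\rho\Big)^l\binom{x+l}\epsilon\le2^{O(\Lambda)}R\sqrt{W_j}. \tag{9}$$

**All wrong phases.** Fix $J$, and let $Y_t=\sum_jm_j\tilde\phi_{tj}$, summed over the $j$ that are far from both $t$ and $J$. Each $\tilde\phi_{tj}$ is a function of $(u,v_t,c_j)$.

Take distinct indices $j,k$ in this sum. Since $2d<N$, at least one of the symbols $m_j,m_k$ occurs in neither $c_j$ nor $c_k$. It occurs in neither $c_J$ nor $c_t$, because the indices are far. The cross term therefore has mean zero. Also, $c_j$ is uniform and independent of $(u,v_t)$. Eq. 9 now yields

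$$\sum_t\mathbb EY_t^2\le2^{O(\Lambda)}R^2\,N2^{-Cd}\,\mathbb E|M| .$$

Since $Y_t=0$ for $t\notin M$, the Cauchy–Schwarz inequality gives

$$\mathbb E\sum_t|Y_t|\le\Big(\mathbb E|M|\sum_t\mathbb EY_t^2\Big)^{1/2}\le R\,2^{-Cd_*^{3/4}/2+O(\Lambda)}.$$

There remain at most $2d$ phases $j\ne J$ that are not far from $J$. On event (ii) they contribute at most $d^2\,2^{O(\Lambda)}R\sum_j\sqrt{W_j}$, and this quantity has expectation at most $R\,2^{-\Omega(d)}$.

By Markov's inequality, with probability $1-o(1)$,

$$\Big|\sum_t\sum_{j\ne J}m_j\phi_{tj}\Big|\le R\,2^{-Cd_*^{3/4}/3}.$$

As $\Lambda=o(d_*^{3/4})$, this is smaller than the bound in Eq. 8. Hence $m_Jh>0$ with probability $1-o(1)$. □
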